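# Partitioning versus Covering in Concave Minimization: The Worst-Case Gap Is a Power Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for concave minimization over a polytope of $\mathbb R^n$ certify a lower bound by covering the polytope with simplices or cones. We study how many pieces can be saved by letting them overlap. For simplices contained in the level set, a cover with $M$ pieces can always be replaced by $O(M^{\lfloor n/2\rfloor})$ nonoverlapping pieces. We show that this order is attained in every fixed dimension. For cones with a given origin and the standard elimination test, the same upper bound holds. We construct instances of size polynomial in $n$ and $N$ on which the cone covering scheme of Tuy and Meyer, with specially chosen subdivision points, generates at most $n^3N^2$ cones, while every cone partition has more than $(N/2n^2)^{\lfloor (n-1)/2\rfloor}$ cones. The partitions need not be face-to-face, and the lower bounds persist for sufficiently small positive tolerances.

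**Key words:** Concave minimization, Cone covering, Cone partitioning, Lower bounds

## 1. Introduction

Let $f$ be a concave function on $\mathbb R^n$ and $P$ a full-dimensional polytope. The problem

$$(CP)\qquad \min\{f(x)\mid x\in P\}$$

reduces to finitely many instances of the following one.

**core($\gamma,P$):** prove that $P$ lies in the convex set $C_\gamma=\{x: f(x)\ge\gamma\}$, or exhibit a point of $P$ outside it.

The usual proof of this inclusion is a family of simplices that cover $P$ and have their vertices in $C_\gamma$. In conical algorithms these simplices share a vertex.

Tuy's first algorithm [14] used overlapping cones. After Zwart [15] found that it can cycle, it was replaced by algorithms that partition [1, 16], whose convergence was proved in [9, 11]. Covers were reconsidered by Horst, Thoai and de Vries [8] and by Meyer [12], whose cone covering algorithm is finite because it discards cones already processed. In the comparison that closes [12], overlapping appears as a cost, since it leads to exploring a region several times. We ask whether it can instead reduce the number of pieces, and by how much.

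The published comparisons known to us concern pieces whose union is a prescribed body. Bliss and Su [4] show that a smallest cover of a polytope by simplices on its vertices is never larger than a triangulation, even one with extra vertices. By [3], it can be smaller than every triangulation without extra vertices. For a convex polytope, however, the ratio between partitions and covers is bounded in each dimension (see Section 5). For nonconvex polygons it can grow at least like the inverse Ackermann function [7].

In this paper we show that in concave minimization, where $C_\gamma$ may be larger than $P$, the worst-case gap is a power that grows linearly with the dimension.

- For simplices contained in $C_\gamma$ and fixed $n$, replacing a cover of size $M$ by a partition costs $\Theta(M^{\lfloor n/2\rfloor})$ pieces in the worst case (Proposition 1 and Theorem 1). The ratio is therefore unbounded exactly when $n\ge4$.
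- For cones with a given origin, the worst-case exponent lies between $\frac12\lfloor (n-1)/2\rfloor$ and $\lfloor n/2\rfloor$ (Proposition 1 and Theorem 2). The ratio is unbounded in each dimension $n\ge7$. When $n$ grows, $n^9$ overlapping cones may suffice where partitions need $n^{\Omega(n)}$.

Our small conical cover is produced with the subdivision operation, the elimination test and the removal of repeated cones used in [12]. Its subdivision points are tailored to the instance and are not those prescribed in [12].

Several ingredients come from other fields. Partitioning a union of $M$ orthants into axis-parallel boxes can require $\Omega(M^{\lfloor n/2\rfloor})$ boxes (see [10]). Exponential coordinates make a convex hull imitate a union of orthants, as in the hull complex of [2]. The conical instance encodes the house-sitting principle of proof complexity [5, 6]. The main new step is Lemma 2, which controls simplices with arbitrary vertices.

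Section 2 recalls the basic operations and proves the upper bound. Section 3 gives the instances and the covering run. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2. Basic operations

### 2.1. ELIMINATION TEST

Let the origin $O$ be an extreme point of $P$ with $f(O)\ge\gamma$. Consider a cone $K=cone\{v^1,\dots,v^n\}$ with linearly independent generators. The *$\gamma$-extension* $\theta_jv^j$ is the last point of $C_\gamma$ on the ray through $v^j$. We require $\theta_j>0$. If $C_\gamma$ is unbounded, it is first intersected with a ball containing $P$. The cone is *eliminated* if the linear program

$$LP(K)\qquad \max\Big\{\sum_{j=1}^n\frac{\lambda_j}{\theta_j}\ \Big|\ \sum_{j=1}^n\lambda_jv^j\in P,\ \lambda\ge0\Big\}$$

has value at most 1. Equivalently, $K\cap P\subseteq conv\{O,\theta_1v^1,\dots,\theta_nv^n\}$.

A *conical cover* is a finite family of eliminated cones whose union contains $P$. A *simplicial cover* is a finite family of $n$-simplices, contained in $C_\gamma$, whose union contains $P$. A cover of either kind is a *partition* if its members have pairwise disjoint interiors. No other condition is imposed on partitions.

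### 2.2. SUBDIVISION

Let $w=\sum_j\lambda_jv^j$ have at least one positive coefficient. The *sons* of $K$ with respect to $w$ are obtained by substituting $w$ for $v^j$, once for each $j$ with $\lambda_j>0$ [12, 14].

The sons cover $K$. Indeed, a point $\sum_j\nu_jv^j$ of $K$ lies in the son whose index minimizes $\nu_j/\lambda_j$ over $\lambda_j>0$. If $w\in K$, the sons partition $K$.

### 2.3. FROM COVERS TO PARTITIONS

PROPOSITION 1. *Let $n\ge2$. If there is a simplicial (respectively conical) cover of size $M$, there is a simplicial (respectively conical) partition of size at most $2(11M)^{\lfloor n/2\rfloor}$.*

*Proof.* Put $s=\lfloor n/2\rfloor$. Let $Q$ be the convex hull of the simplices or, in the conical case, of $O$ and all the $\gamma$-extensions. Then $P\subseteq Q\subseteq C_\gamma$, and $Q$ has $q\le(n+1)M\le4sM$ vertices.

Triangulate the boundary of $Q$ without new vertices. By the upper bound theorem [13], a simplicial $(n-1)$-sphere with $q$ vertices has no more facets than the cyclic $n$-polytope with $q$ vertices. That number is at most $2\binom qs\le2(11M)^s$.

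In the simplicial case, let $O$ denote any vertex of $Q$. Join $O$ to each boundary simplex $\tau$ whose affine hull misses $O$. This partitions $Q$. In the conical case, the cone over $\tau$ meets $Q$ in $conv(\{O\}\cup\tau)$. It is eliminated because $\tau\subseteq C_\gamma$. ∎

## 3. Instances and algorithm

### 3.1. STAIRCASES

Fix integers $s\ge1$, $m\ge2s+1$ and $N\ge1$. We work in $\mathbb R^m$, with coordinates $x_0,\dots,x_{m-1}$ and unit vectors $e_0,\dots,e_{m-1}$. Write $\sigma(x)=\sum_kx_k$.

For $b=1,\dots,s$, *block* $b$ consists of the coordinates $2b-1$ and $2b$. It is given a nonempty set $J_b\subseteq\{0,\dots,s+1\}$ of at most $s$ *labels*. Put

$$\beta=7m^2,\qquad \Gamma=3m\beta^{s+1},\qquad \eta=\frac1{4mN^s(s+1)^s},\qquad \Lambda=\Big(\frac{4\Gamma^2}{\eta}\Big)^2 .$$

Consider the integers $\rho_t=2sNt^2+t$ for $t=1,\dots,sN$. The sum $\rho_t+\rho_{t'}$ determines $t+t'$, by reduction modulo $2sN$. It then determines $t^2+t'^2$, and hence the unordered pair $\{t,t'\}$. In other words, the $\rho_t$ form a Sidon set. Split them into disjoint sets $R_1,\dots,R_s$ of size $N$.

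The *corners* of block $b$ are the vectors

$$g(b,r,j)=u\,e_{2b-1}+u^{-1}e_{2b},\qquad u=\Lambda^r\beta^j,\quad r\in R_b,\ j\in J_b .$$

We call $j$ the label of the corner. A block has at most $sN$ corners, and the values of $u$ for two of them differ by a factor of at least $\beta$.

An *apex* is a vector $a$ obtained by adding to $e_0$ at most one corner of each block. Put

$$K(a)=cone\{a,e_1,\dots,e_{m-1}\}=\{x: x_0\ge0,\ x\ge x_0a\}.$$

Let $A$ be any finite set of nonnegative vectors $a$ with $a_0=1$. We denote by $C(A)$ the convex cone generated by $A$ and $e_1,\dots,e_{m-1}$. By Carathéodory's theorem, each point of $C(A)$ is a nonnegative combination of at most $m$ generators. Hence

$$x\in C(A),\ x_0>0\quad\Longrightarrow\quad x\ge\frac{x_0}{m}\,a\ \text{ for some }a\in A. \tag{1}$$

### 3.2. THE CONICAL INSTANCE

Let $n\ge3$, $m=n$ and $s=\lfloor(n-1)/2\rfloor$. Take

$$J_1=\{2,\dots,s+1\},\qquad J_b=\{0\}\cup\{b+1,\dots,s+1\}\quad(2\le b\le s).$$

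Suppose that some blocks $b$ have been assigned labels $p_b\in J_b$. A *conflict* is either

- a block $b$ with $p_b=s+1$, or
- a pair of blocks $b<b'$ with $p_b=b'$ and $p_{b'}=0$.

A nonzero label can be read as a pointer to a later block. When all blocks are labelled, following the pointers from block 1 leads to a conflict.

Let $A$ be the set of apexes that represent conflicts. These are the vectors $e_0+g$, where $g$ has label $s+1$, and the vectors $e_0+g+g'$, where $g'$ has label 0 and the label of $g$ is the block of $g'$. Let $d(x)$ be the $\ell_1$-distance from $x$ to $C(A)$, and define

$$f(x)=-c(x),\qquad c(x)=\|x\|_1+d(x).$$

The functions $c$ and $d$ are convex and positively homogeneous.

For a block $b$, let $u_1<\dots<u_T$ be the values of $u$ at its corners $g_1,\dots,g_T$. With the conventions $u_0=0$ and $1/u_{T+1}=0$, put

$$\ell_{b,t}(x)=\frac{x_{2b-1}}{u_{t+1}}+u_t\,x_{2b},\qquad t=0,\dots,T.$$

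The polytope is

$$P=\{x\ge0:\ \sigma(x)\le1,\quad \sigma(x)+3x_0-\ell_{b,t}(x)\le1\ \text{ for all }b,t\}.$$

It has at most $n^2N$ constraints. The origin is a nondegenerate extreme point, and its edges generate $K^0=K(e_0)=\mathbb R^n_+$. All data are rational, with encoding length polynomial in $n$ and $N$. The function $f$ is evaluated by a linear program of polynomial size.

For $\gamma=-1$, the objective of $LP(K)$ is $\sum_j\lambda_jc(v^j)$. This gives two sufficient conditions for elimination.

**(E1)** *All generators of $K$ lie in $C(A)$.* The objective at $x\in K\cap P$ is then $\sigma(x)\le1$.

**(E2)** *For some pair $(b,t)$, every generator $v$ of $K$ satisfies $v\ge0$ and $\ell_{b,t}(v)\le2v_0$.* Since $v-v_0e_0\in C(A)$, we have $c(v)\le\sigma(v)+v_0$. The objective at $x\in K\cap P$ is then at most

$$\sigma(x)+x_0\le\sigma(x)+3x_0-\ell_{b,t}(x)\le1 .$$

### 3.3. THE COVERING RUN

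We use the following scheme with $\gamma=-1$.

**Step 1 (initialization):** set $\mathcal Open=\mathcal Seen=\{K^0\}$.

**Step 2 (elimination):** if $\mathcal Open$ is empty, stop. Otherwise remove a cone $K$ from it. If $K$ is eliminated, repeat Step 2.

**Step 3 (subdivision):** subdivide $K$ at the point specified below. Add to both sets the sons that are not in $\mathcal Seen$, and go to Step 2.

The subdivisions are grouped into *sweeps*. Let $a$ be an apex that vanishes on block $b$, and write

$$e=e_{2b-1},\qquad e'=e_{2b},\qquad a^t=a+g_t,\qquad o^t=a+u_{t+1}e+u_t^{-1}e',\qquad \tau_t=u_t/u_{t+1}.$$

Let $\langle x,y,z\rangle$ be the cone generated by $x,y,z$ and by the $e_k$ with $k\ge1$ outside block $b$. The sweep of block $b$ from $K(a)=\langle a,e,e'\rangle$ consists of the following subdivisions, where $1\le t<T$.

| Cone | Subdivision point | Sons |
|---|---|---|
| $\langle a,e,e'\rangle$ | $a^1=a+u_1e+u_1^{-1}e'$ | $K(a^1)$, $\langle a,a^1,e\rangle$, $\langle a,a^1,e'\rangle_0$ |
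| $\langle a,a^t,e\rangle$ | $a^{t+1}=(1-\tau_t)a+\tau_ta^t+(u_{t+1}-\tau_tu_t)e$ | $\langle a^t,a^{t+1},e\rangle$, $\langle a,a^{t+1},e\rangle$, $\langle a,a^t,a^{t+1}\rangle_t$ |
| $\langle a^t,a^{t+1},e\rangle$ | $o^t=a^t+(u_{t+1}-u_t)e$ | $\langle o^t,a^{t+1},e\rangle$, $\langle a^t,a^{t+1},o^t\rangle_t$ |
| $\langle o^t,a^{t+1},e\rangle$ | $o^t-a^{t+1}$, a positive multiple of $e'$ | $K(a^{t+1})$ |

A son marked with a subscript $t$ satisfies (E2) for $(b,t)$. For $1\le t<T$ this holds because $\ell_{b,t}$ takes the values $0$, $1+\tau_t$, $1+\tau_t$, $2$ at $a,a^t,a^{t+1},o^t$. For $t=0$ we have $\ell_{b,0}(a^1)=1$ and $\ell_{b,0}(e')=0$. Likewise $\langle a,a^T,e\rangle$ satisfies (E2) for $(b,T)$.

A sweep therefore generates at most $6T$ cones. It leaves only the cones $K(a+g')$, where $g'$ is a corner of block $b$.

The run starts with the sweep of block 1 from $K^0$. The cones left by a sweep are treated as follows.

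- A cone $K(e_0+g)$ satisfies (E1) if $g$ has label $s+1$. If $g$ has label $b\in\{2,\dots,s\}$, we sweep block $b$ from it.
- A cone $K(e_0+g+g')$ left by that sweep satisfies (E1) if $g'$ has label 0. Otherwise we subdivide it at $e_0+g'=(e_0+g+g')-g$. Only one coefficient is positive, so its only son is the larger cone $K(e_0+g')$.

The last operation forgets $g$. It allows many branches to merge, and it is not available to a partitioning algorithm.

PROPOSITION 2. *This run generates at most $n^3N^2$ cones, and the cones it eliminates form a conical cover. The optimal value of the instance is $-1$.*

*Proof.* Apart from the first one, there is at most one sweep for each corner with a label in $\{2,\dots,s\}$. Hence there are at most $s^2N$ sweeps. Each of them, together with the enlargements that follow it, generates at most $7sN$ cones. The total is at most $1+7s^3N^2\le n^3N^2$.

The generators of a subdivided cone determine the sweep and the stage at which it is treated. A sweep leads only to sweeps of later blocks, so no cone is its own descendant. Since each subdivided cone is covered by its sons, the eliminated cones cover $K^0$. Thus $f\ge-1$ on $P$, and equality holds at $e_1\in P$. ∎

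## 4. Lower bound proofs

### 4.1. TEST POINTS

We return to the general setting of Section 3.1. A *window* is a vector $r\in R_1\times\dots\times R_s$. A *pattern* is a vector $p$ with $p_b\in J_b\cup\{*\}$ for each block $b$.

Define $y(r,p)\in\mathbb R^m$ as follows.

- If $p_b\ne*$, it agrees with $3m\,g(b,r_b,p_b)$ on block $b$.
- If $p_b=*$, it equals $(\Lambda^{r_b},\Lambda^{-r_b})/(3m)$ on block $b$.
- Its coordinates outside the blocks are 1.

Given $r$ and $\xi\in[1,2]^m$, the *test point* $x(p)$ has coordinates $\xi_ky_k(r,p)$.

LEMMA 1. *Let $A$ be a set of apexes. If $x(p)\in C(A)$, then $A$ contains an apex all of whose corners have the form $g(b,r_b,p_b)$ with $p_b\ne*$.*

*Proof.* By (1), $x(p)\ge a/m$ for some $a\in A$. Suppose that $a$ has the corner $(u,1/u)$ on block $b$. The product of the two coordinates of $x(p)$ on this block is then at least $1/m^2$. If $p_b=*$, that product would be at most $4/(9m^2)$. So $p_b\ne*$.

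Write $(u',1/u')$ for the corner $g(b,r_b,p_b)$. Then $6mu'\ge u/m$ and $6m/u'\ge1/(mu)$. Hence $u$ and $u'$ differ by a factor of at most $6m^2<\beta$, and they are equal. ∎

The next lemma shows that, for a small family of cones, there is a window in which each cone ignores some block.

LEMMA 2. *Let $\mathcal K$ be a family of at most $(N/2m^2)^s$ cones of $\mathbb R^m$, each with $m$ linearly independent generators. Put $\alpha=\eta/(2m\Gamma^2)$. There are a window $r$, a vector $\xi\in[1,2]^m$ and a block $b(K)$ for each $K\in\mathcal K$ such that:*

*(a) no test point lies on the boundary of a cone of $\mathcal K$;*

*(b) whether $x(p)\in K$ does not depend on the entry $p_{b(K)}$;*

*(c) if $x(p)$ and $x(p')$ lie in $K$, then $x(p)-\alpha x(p')\in K$.*

*Proof.* Each $K\in\mathcal K$ is defined by $m$ inequalities $h(x)=\sum_kh_kx_k\ge0$. We call these $h$ the forms of $K$.

For a window $r$, put $z_{2b-1}=r_b$ and $z_{2b}=-r_b$, and put $z_k=0$ outside the blocks. For every pattern $p$,

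$$\Gamma^{-1}\Lambda^{z_k}\le y_k(r,p)\le\Gamma\Lambda^{z_k}. \tag{2}$$

For a form $h$, let $\omega_k=|h_k|\Lambda^{z_k}$ and $\omega=\max_k\omega_k>0$.

*Choice of the window.* Say that $K$ *sees* block $b$ in the window $r$ if there are a form $h$ of $K$, an index $k$ in block $b$ and an index $l\ne k$ such that

$$h_kh_l\ne0\quad\text{and}\quad \Lambda^{-1/2}<\omega_k/\omega_l<\Lambda^{1/2}. \tag{3}$$

For fixed $h,k,l$, condition (3) leaves at most one value for the integer $z_k-z_l$. This integer has one of the forms $\pm r_b$, $\pm2r_b$ or $\pm r_b\pm r_{b'}$ with $b'\ne b$. The form and the signs are fixed by $k$ and $l$. In each case the value determines $r_b$. In the last case this follows from the Sidon property and the disjointness of $R_b$ and $R_{b'}$.

Consequently $K$ can see block $b$ only when $r_b$ lies in a set of at most $2m(m-1)$ values, and this set depends only on $K$ and $b$. So $K$ sees all blocks in fewer than $(2m^2)^s$ windows. There are $N^s$ windows, so in one of them no cone of $\mathcal K$ sees all blocks. Fix this window, and let $b(K)$ be a block that $K$ does not see.

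*Choice of $\xi$.* Take $\xi$ uniformly distributed in $[1,2]^m$. Fix a form $h$, a pattern $p$ and an index $k$ with $\omega_k=\omega$. By (2), $h(x(p))$ is an affine function of $\xi_k$ whose slope has modulus at least $\omega/\Gamma$. Therefore

$$|h(x(p))|>\eta\,\omega/\Gamma \tag{4}$$

fails with probability at most $2\eta$. There are at most $mN^s(s+1)^s=1/(4\eta)$ pairs $(h,p)$, so some $\xi$ satisfies (4) for all of them. This proves (a).

For (c), let $h$ be a form of $K$. By (2) and (4),

$$h(x(p))>\eta\omega/\Gamma=\alpha\cdot2m\Gamma\omega\ge\alpha\,h(x(p')).$$

*Proof of (b).* Let $p$ and $p'$ differ only in block $b=b(K)$. We show that each form $h$ of $K$ has the same sign at $x(p)$ and $x(p')$. Choose $k$ with $\omega_k=\omega$.

Suppose first that $k$ is in block $b$. Since (3) fails, $\omega_l\le\Lambda^{-1/2}\omega$ for all $l\ne k$. At any test point, the $k$th term of $h$ has modulus at least $\omega/\Gamma$. The other terms have total modulus at most $2m\Gamma\Lambda^{-1/2}\omega<\omega/\Gamma$. So the sign is always that of $h_k$.

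Suppose now that $k$ is not in block $b$. Since (3) fails, $\omega_l\le\Lambda^{-1/2}\omega$ for both indices $l$ of that block. Hence

$$|h(x(p))-h(x(p'))|\le4\Gamma\Lambda^{-1/2}\omega=\eta\omega/\Gamma ,$$

and the two signs agree by (4). ∎

### 4.2. SIMPLICES

THEOREM 1. *Let $n\ge2$, $N\ge1$ and $s=\lfloor n/2\rfloor$. There is an instance of core$(\gamma,P)$ in $\mathbb R^n$ that has a simplicial cover of size $sN$, and for which every simplicial partition has more than*

$$\Big(\frac{N}{2(n+1)^2}\Big)^{s}$$

*simplices. The same holds when $\gamma$ is decreased by any sufficiently small $\varepsilon>0$.*

With Proposition 1, this gives the worst-case order $\Theta(M^{\lfloor n/2\rfloor})$ in every fixed dimension.

*Proof.* Use Section 3.1 with $m=n+1$ and $J_b=\{0\}$ for all $b$. Identify $\mathbb R^n$ with the hyperplane $H=\{x:\sigma(x)=1\}$. As $g$ ranges over the $sN$ corners, put

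$$A=\{e_0+g\},\qquad A'=\{e_0+mg\}.$$

Let $P=C(A')\cap H$, let $-f$ be the $\ell_1$-distance to $C(A)$, and let $\gamma=0$.

By (1), each $x\in C(A')$ with $x_0>0$ satisfies $x\ge x_0g$ for some corner $g$. This is also true when $x_0=0$. Hence the $sN$ simplices $K(e_0+g)\cap H$ cover $P$, and they lie in $C_0=C(A)\cap H$.

Consider the test points of the pattern $(*,\dots,*)$, for all $r$ and $\xi$, rescaled to lie in $H$. They form a compact set, which misses $C(A)$ by Lemma 1. Take $\varepsilon\ge0$ small enough that this set also misses $C_{-\varepsilon}$.

Every other test point $x$ lies in $C(A')$. Indeed, for some corner $g$ it satisfies $x\ge3mg\ge x_0mg$.

Suppose that a simplicial partition for the level $-\varepsilon$ has at most $(N/2m^2)^s$ members. Apply Lemma 2 to the family $\mathcal K$ of cones over these simplices. Let $\chi_K(p)$ be 1 if $x(p)\in K$ and 0 otherwise. By (a) and the two preceding paragraphs, $\sum_K\chi_K(p)$ is 0 for $p=(*,\dots,*)$ and 1 for every other pattern.

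Write $|p|$ for the number of entries of $p$ different from $*$. Then

$$\sum_{K\in\mathcal K}\ \sum_{p\in\{0,*\}^s}(-1)^{|p|}\chi_K(p)=-1 .$$

By (b), every inner sum is zero. This is a contradiction. ∎

### 4.3. CONES

For the conical instance, the alternating sum is replaced by a signed measure on labellings. The next lemma is a version of the designs for the house-sitting principle in [5, 6]. We include a proof.

LEMMA 3. *For the label sets of Section 3.2, there is a signed measure $\mu$ of total mass 1 on $J_1\times\dots\times J_s$ with the following property. For each block $b$, the marginal obtained by summing over $p_b$ vanishes on every labelling of the other blocks that contains a conflict.*

*Proof.* Let $\delta_j$ be the unit mass at $j$. For $1\le k<t\le s+1$, define signed measures $\mu_k^t$ on labellings of the blocks $1,\dots,k$ by

$$\mu_1^t=\delta_t,\qquad \mu_{k+1}^t=\mu_k^{k+1}\otimes\delta_t+\mu_k^t\otimes(\delta_0-\delta_t)\quad(t\ge k+2).$$

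All of them have total mass 1. We prove two statements by induction on $k$.

(i) A labelling in the support of $\mu_k^t$ uses only labels in $\{0,\dots,k\}\cup\{t\}$, and has no conflicting pair.

(ii) For $b\le k$, the marginal $\nu_{k,b}$ obtained from $\mu_k^t$ by summing over $p_b$ does not depend on $t$. A labelling in its support uses only labels at most $k$, and has no conflicting pair.

Both are clear for $k=1$. Assume them for $k$.

In the first term of $\mu_{k+1}^t$, block $k+1$ has a nonzero label. In the second term, no block has label $k+1$. So no conflicting pair is created, which proves (i).

Summing over $p_{k+1}$ gives $\mu_k^{k+1}$. Summing over $p_b$ with $b\le k$ gives $\nu_{k,b}\otimes\delta_0$, in whose support no block has label $k+1$. This proves (ii).

Take $\mu=\mu_s^{s+1}$. By (ii), its marginals avoid both the label $s+1$ and all conflicting pairs. ∎

THEOREM 2. *Let $n\ge3$, $N\ge1$ and $s=\lfloor(n-1)/2\rfloor$. On the instance of Section 3.2, the run of Section 3.3 solves core$(-1,P)$ with at most $n^3N^2$ cones. In contrast, there is $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, every conical partition with origin $O$ for $\gamma=-1-\varepsilon$ has more than*

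$$\Big(\frac{N}{2n^2}\Big)^{s}$$

*cones.*

*Proof.* The first assertion is Proposition 2.

The test points, for all windows, patterns and $\xi$, form a compact set. Let $S$ be the maximum of $\sigma$ on it. The test points whose pattern contains no conflict form a compact subset, which misses $C(A)$ by Lemma 1. Let $\kappa>0$ be the minimum of $d$ on this subset, and put $\varepsilon_0=\alpha\kappa/(2S)$.

Suppose that a conical partition $\mathcal K$ has at most $(N/2n^2)^s$ members. Apply Lemma 2, and define $\chi_K$ as in the proof of Theorem 1.

Call a pattern *complete* if it has no entry $*$. Each corner $g$ of block $b$ satisfies $\ell_{b,t}(g)\ge1$ for all $t$. So for a complete pattern $p$, the point $x=x(p)$ satisfies $\ell_{b,t}(x)\ge3n\ge3x_0$ for all $b$ and $t$. Hence $x/\sigma(x)\in P$. By (a),

$$\sum_{K\in\mathcal K}\chi_K(p)=1\qquad\text{for every complete pattern }p. \tag{5}$$

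We claim that if $p$ is complete and $\chi_K(p)=1$, then $p$ contains a conflict that does not involve block $b(K)$.

Let $v^1,\dots,v^n$ be the generators of $K$, and let $D$ be the linear form with $D(v^j)=d(v^j)$. Since $d$ is convex and positively homogeneous, $D\ge d\ge0$ on $K$. The coefficients of $LP(K)$ satisfy

$$\frac1{\theta_j}=\frac{c(v^j)}{1+\varepsilon}\ge\frac{\sigma(v^j)+D(v^j)}{1+\varepsilon}.$$

The cone $K$ is eliminated and contains the point $x/\sigma(x)$ of $P$. It follows that $D(x)\le\varepsilon\sigma(x)\le\varepsilon S$.

Let $p'$ be obtained from $p$ by setting $p'_{b(K)}=*$, and put $x'=x(p')$. By (b) and (c), both $x'$ and $x-\alpha x'$ lie in $K$. Therefore

$$\alpha\,d(x')\le\alpha D(x')\le D(x)\le\varepsilon S<\alpha\kappa .$$

By the definition of $\kappa$, the pattern $p'$ contains a conflict. This proves the claim.

On complete patterns, $\chi_K$ is thus a function of the blocks other than $b(K)$, and it vanishes unless these blocks contain a conflict. Lemma 3 gives $\sum_p\mu(p)\chi_K(p)=0$ for every $K$. Summing over $K$ and using (5), we obtain $\sum_p\mu(p)=0$. But $\mu$ has total mass 1, a contradiction. ∎

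## 5. Discussions

Theorem 2 applies to every cone partitioning algorithm that uses the origin $O$ and the elimination test of Section 2.1. This includes $\omega$-subdivision, bisection and rules that know the instance in advance. For fixed $n$, a covering run with at most $M=n^3N^2$ cones stands against partitions of size $\Omega(M^{s/2})$. For $N=n^3$, the instance has size polynomial in $n$, the run generates at most $n^9$ cones, and partitions need more than $(n/2)^{\lfloor(n-1)/2\rfloor}$.

The room between $P$ and $C_\gamma$ is essential. Suppose that $P$ is itself a union of $M$ simplices. Its facets are then unions of facets of these simplices, at most $(n+1)M$ in total. By induction on the dimension, $P$ has at most $(n+1)!\,M$ complete flags of faces. Its barycentric subdivision is a partition of at most that size.

The cones of [12] are generated by extreme points of the polytope. We can arrange this too, at the expense of more constraints. Let $\pi$ be the gauge of $P$ on $\mathbb R^n_+$, and put

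$$\pi'=\frac{\pi+\varepsilon_0\|\cdot\|_2}{1+\varepsilon_0}.$$

Since $\pi\ge\|\cdot\|_2$, the set $\{x\ge0:\pi'(x)\le1\}$ lies between $P$ and $(1+\varepsilon_0)P$. Each of its points with $\pi'=1$ is extreme, by strict convexity of the Euclidean norm. Replace $P$ by its convex hull with the points $v/\pi'(v)$, where $v$ ranges over the generators used in the run, and take $\gamma=-1-\varepsilon_0$. All generators are then directions of extreme points, and both bounds of Theorem 2 remain valid.

Our results are worst-case statements about the number of pieces. The data span many orders of magnitude, and the admissible tolerances are correspondingly small. Two questions remain open. The first is the exact exponent for cones, which we have located within a factor tending to 2. The second is whether a rule that does not depend on the instance, such as the one in [12], can achieve a gap of this kind.
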